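# A Lower Bound for Composite Saddle Point Problems with Nearly Separable Composite Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

A strongly convex-strongly concave problem $\min_x\max_y p(x)+R(x,y)-q(y)$ can be solved with $\tilde{\mathcal O}(\sqrt\kappa)$ gradients of the composite term $p(x)-q(y)$, where $\kappa=\max\{L_p/\mu_x,L_q/\mu_y\}$. We ask whether this term has to be exactly separable. We replace it by a smooth function $S(x,y)$ whose saddle operator stays monotone when either player's gradient is multiplied by $\tau$. The value $\tau=0$ gives the separable convex-concave functions, and $\tau=1$ gives all convex-concave functions.

When both condition numbers equal a large $\kappa$, we prove that every randomized algorithm needs $\Omega\big(\kappa^{(1+\tau)/2}\log(1/\varepsilon)/\log\kappa\big)$ gradients of $S$ in high dimension. This holds for every $\tau<1$, even if $R$ is a known quadratic regularizer. So any fixed amount of interaction, however small, destroys the square-root rate. For this $R$ we also give an upper bound, and the two results show that the exponent tends to $1/2$ if and only if $\tau\to0$. The effect is nonlinear: a bilinear interaction keeps the exponent $1/2$ for every fixed $\tau<1$. We do not determine the exact exponent for fixed $\tau\in(0,1)$.

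## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}} F(x,y):=S(x,y)+R(x,y),\tag{1}$$

where $R$ is $\mu_x$-strongly convex and $\mu_y$-strongly concave, and the composite term $S$ is smooth and convex-concave. We count the calls to the first-order oracle of $S$.

### 1.1 Separable composites and separation of complexities

The paper *Near-Optimal Algorithm with Complexity Separation for Strongly Convex-Strongly Concave Composite Saddle Point Problems* (Anonymous; see also Borodich et al., 2023) treats $S(x,y)=p(x)-q(y)$, with $p,q$ convex and $L_p$-, $L_q$-smooth. Put $\kappa_p=L_p/\mu_x$ and $\kappa_q=L_q/\mu_y$. Its algorithm calls the composite oracle

$$\tilde{\mathcal O}\big(\sqrt{\kappa_p}+\sqrt{\kappa_q}\big)\tag{2}$$

times, which is optimal (Nesterov, 2018). For an arbitrary convex-concave $S$ and a quadratic regularizer $R$, the optimal count is instead

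$$\tilde\Theta\big(\sqrt{\kappa_p\kappa_q}\big)\tag{3}$$

(Zhang et al., 2022; Kovalev & Gasnikov, 2022). The gain from (3) to (2) is thus due to separability. Since (2) cannot be lowered, the remaining question is how far beyond separable terms it extends.

### 1.2 On nearly separable composites

A natural relaxation compares the mixed derivative with the curvature of $S$ at the same point:

$$|\langle u,\nabla^2_{xy}S\,v\rangle|\le\rho\,\langle u,\nabla^2_{xx}S\,u\rangle^{1/2}\langle v,-\nabla^2_{yy}S\,v\rangle^{1/2}\quad\text{for all }u,v.\tag{4}$$

Like separability, this condition is preserved by sums and by separate linear changes of $x$ and $y$.

**Personalized federated learning.** Consensus penalties have the form $\sum_{(i,j)}\phi(x_i-x_j,y_i-y_j)$, summed over the edges of a network. If $\phi$ satisfies (4), then the penalty does too, with the same $\rho$ on every network.

**Penalties weighted by the opponent.** For $0<r<1$, the function $y^r\|\mathbf Kx\|^{2-r}$ with a scalar $y>0$ satisfies (4) wherever it is twice differentiable. The constant $\rho$ does not depend on the matrix $\mathbf K$ and tends to zero with $r$.

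Moving the interaction into $R$ is expensive, since its Lipschitz constant can be of order $\rho\sqrt{L_pL_q}$. For quadratic $S$ and a quadratic regularizer $R$, however, a fixed $\rho$ costs only constant and logarithmic factors. One might expect the same for all $S$, at least when $\rho$ is small. We show that this is false.

### 1.3 Main contributions

Write $\rho=2\sqrt\tau/(1-\tau)$ with $\tau\in[0,1)$. Let $\kappa$ be the larger and $\kappa_-$ the smaller of $\kappa_p,\kappa_q$. All our results use

$$R=R_0:=\tfrac{\mu_x}2\|x\|^2-\tfrac{\mu_y}2\|y\|^2 .$$

This choice strengthens the lower bound and restricts the upper bounds.

- **Lower bound.** If $\sqrt{\kappa_-\kappa^\tau}\ge24$, randomized algorithms need $\Omega\big(\sqrt{\kappa_-\kappa^{\tau}}\,\log(1/\varepsilon)/\log\kappa\big)$ calls in high dimension (Theorem 1). For $\kappa_p=\kappa_q$ this exceeds (2) polynomially for every fixed $\rho>0$.
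- **Upper bound.** For $0<\rho\le1$, $\tilde{\mathcal O}(\kappa^{(1+\rho)^2/2})$ calls suffice (Theorem 2).
- **Location of the transition.** For $\kappa_p=\kappa_q$, the complexity is $\kappa^{1/2+o(1)}$ exactly when $\rho\to0$. It is already $\tilde\Theta(\kappa)$ at $\rho=2\ln\kappa$, where bilinear interactions still cost $\tilde{\mathcal O}(\sqrt\kappa)$ (Corollary 1).

| Composite term | Lower bound | Upper bound | Reference |
|---|---|---|---|
| separable | $\kappa^{1/2}$ | $\kappa^{1/2}$ | see (2) |
| separable plus bilinear, fixed $\rho$ | $\kappa^{1/2}$ | $\kappa^{1/2}$ | (2), Theorem 2(b) |
| **general, fixed $\rho>0$** | $\kappa^{(1+\tau)/2}$ | $\min\{\kappa,\kappa^{(1+\rho)^2/2}\}$ | **Theorems 1, 2(a)**, (3) |
| **general, $\rho=2\ln\kappa$** | $\kappa$ | $\kappa$ | **Corollary 1** |
| arbitrary convex-concave | $\kappa$ | $\kappa$ | see (3) |

Table 1: Calls to the oracle of $S$ for $\kappa_p=\kappa_q=\kappa$ and $R=R_0$, without logarithmic factors.

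## 2 Notation and Assumptions

We write $z=(x,y)$, $\|z\|_{\mathbf A}^2=\langle z,\mathbf Az\rangle$ and $u_+=\max\{u,0\}$. Let $\mathbf L=\mathrm{diag}(L_p\mathbf I,L_q\mathbf I)$ and $\mathbf M=\mathrm{diag}(\mu_x\mathbf I,\mu_y\mathbf I)$. For two points $z,z'$ put

$$X_S=\langle\nabla_xS(z)-\nabla_xS(z'),x-x'\rangle,\qquad Y_S=-\langle\nabla_yS(z)-\nabla_yS(z'),y-y'\rangle .$$

**Definition 1.** *Let $\tau\in[0,1]$. A $C^1$ function $S$ on a product of two convex sets is $\tau$-coupled if, for all $z,z'$,*

$$X_S+\tau Y_S\ge0\quad\text{and}\quad\tau X_S+Y_S\ge0.\tag{5}$$

Monotonicity of a weighted game operator goes back to Rosen (1965). Condition (5) expresses (4) without second derivatives.

**Lemma 1.** *(a) Every $\tau$-coupled function is convex-concave. The class is closed under nonnegative combinations, under separate affine substitutions in $x$ and $y$, and under $S(x,y)\mapsto-S(y,x)$. On the whole space, $\tau=1$ gives all convex-concave $C^1$ functions and $\tau=0$ gives the separable ones.*

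*(b) For $\tau<1$, a convex-concave $C^2$ function on a product of open convex sets is $\tau$-coupled if and only if (4) holds everywhere with $\rho=2\sqrt\tau/(1-\tau)$.*

**Assumption 1.** *$S$ is $\tau$-coupled on $\mathbb R^{d_x}\times\mathbb R^{d_y}$, where $0\le\tau<1$.*

**Assumption 2.** *$\|\nabla S(z)-\nabla S(z')\|_{\mathbf L^{-1}}\le\|z-z'\|_{\mathbf L}$ for all $z,z'$, and $\kappa_p,\kappa_q\ge1$.*

For $\tau=0$ these assumptions say that $S=p-q$ with $p,q$ convex and $L_p$-, $L_q$-smooth.

An oracle call at $z$ returns $S(z)$ and $\nabla S(z)$. An algorithm knows $R$ and all parameters. Its queries and its output are arbitrary measurable functions of the earlier answers and a random seed.

**Definition 2.** *A point $\hat z$ is an $\varepsilon$-solution if $\|\hat z-z^*\|^2_{\mathbf M}\le\varepsilon\|z^*\|^2_{\mathbf M}$, where $z^*$ solves (1).*

Passing to the variables $\sqrt{\mu_x}\,x$ and $\sqrt{\mu_y}\,y$ preserves (5). In the constructions and proofs we therefore take $\mu_x=\mu_y=1$, $L_p=\kappa_p$ and $L_q=\kappa_q$.

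## 3 Lower Bound

### 3.1 Idea

This subsection is informal. Let $\kappa_p=\kappa_q=\kappa$. Nesterov's hard function is a chain of springs $\beta(x_j-x_{j+1})^2$, and each query uncovers one coordinate. Smoothness forces $\beta\lesssim\kappa$, so the solution spreads over about $\sqrt\kappa$ coordinates.

We give each player such a chain and let the opponent control its stiffness. The links are

$$\beta\,(x_j-x_{j+1})_+^{2-r}\,y_j^{\,r}-\beta\,(y_j-y_{j+1})_+^{2-r}\,x_j^{\,r},\qquad r=\frac{2\tau}{1+\tau}.$$

They are $\tau$-coupled but not smooth. A saddle envelope with parameter $\kappa$ makes their sum smooth without increasing $\tau$.

Beyond the last uncovered coordinate, the coordinates and their differences have comparable size. A link there acts as an ordinary spring of stiffness $\beta$. If $\beta$ is a small multiple of $\kappa$, a query uncovers only a few new coordinates.

At the solution the situation differs. If it spreads over $K$ coordinates of size about $1$, the differences are about $1/K$, and a link carries a force of about $\beta K^{r-1}$. This must balance the total pull of the regularizer, which is about $K$. Hence $K\approx\kappa^{1/(2-r)}=\kappa^{(1+\tau)/2}$.

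### 3.2 Main theorem

**Theorem 1.** *Let $\tau\in[0,1)$ and $\kappa_p,\kappa_q\ge1$, and suppose that*

$$K:=\sqrt{\kappa_-\,\kappa^{\tau}}\ge24 .$$

*For every $N\ge0$ there is a dimension $d=d_x=d_y$ with the following property. For every randomized algorithm making at most $N$ calls, there is a function $S$ satisfying Assumptions 1 and 2 such that, on problem (1) with $R=R_0$, the output satisfies*

$$\min\left\{\frac{\|\hat x-x^*\|^2}{\|x^*\|^2},\frac{\|\hat y-y^*\|^2}{\|y^*\|^2}\right\}\ge\frac18\exp\left(-\frac{64N\ln\kappa}{K}\right)\tag{6}$$

*with probability at least $9/10$. Consequently, finding an $\varepsilon$-solution with probability $1/2$ on all instances requires*

$$N\ge\frac{\sqrt{\kappa_-\kappa^{\tau}}}{64\ln\kappa}\,\ln\frac1{8\varepsilon}.$$

The proof is in Appendix A.2. Since (6) holds for each block, the bound also applies to relative accuracy in the unweighted Euclidean norm.

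### 3.3 An upper bound and the location of the transition

Let $\Phi(x)=\max_yF(x,y)$. Algorithm 1 alternates best responses and then searches along a line. Every inner problem is solved by Nesterov's accelerated method, started at the origin, until its gradient has norm at most $\zeta$.

> **Algorithm 1.** Parameters: $T,I,\zeta$. Set $x^0=0$.
>
> For $k=0,\dots,T-1$:
> 1. Compute $y^k\approx\arg\max_yF(x^k,y)$.
> 2. Compute $\hat x^k\approx\arg\min_xF(x,y^k)$.
> 3. Estimate $\Phi$ at $x^k+2^{-i}(\hat x^k-x^k)$ for $i=0,\dots,I$, using one inner maximization per point. Let $x^{k+1}$ be the point with the smallest estimate.
>
> Output $x^T$ and $y^T\approx\arg\max_yF(x^T,y)$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, $R=R_0$ and $\varepsilon\in(0,1)$. With the parameters of Appendix A.3, Algorithm 1 finds an $\varepsilon$-solution using*

*(a) $\mathcal O\big(\kappa^{(1+\rho)^2/2}\log^3(2\kappa/\varepsilon)\big)$ calls, if $0<\rho\le1$;*

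*(b) $\mathcal O\big((1+\rho^2)\sqrt\kappa\,\log^3(2(1+\rho)\kappa/\varepsilon)\big)$ calls, if $S(x,y)=p(x)+\langle x,\mathbf By\rangle-q(y)$.*

**Corollary 1.** *Let $R=R_0$, $\kappa_p=\kappa_q=\kappa\to\infty$ and $\rho=\rho(\kappa)$, and fix $\varepsilon\le1/16$. Let $\mathcal N$ be the least number of calls that suffices, in every dimension, to find an $\varepsilon$-solution with probability $1/2$ under Assumptions 1 and 2.*

*(a) $\mathcal N=\kappa^{1/2+o(1)}$ if and only if $\rho\to0$.*

*(b) If $\rho\ge2\ln\kappa$, then $\Omega(\kappa/\log\kappa)\le\mathcal N\le\mathcal O(\kappa)$.*

*Proof.* Part (a) follows from Theorems 1 and 2, because $\rho\to0$ exactly when $\tau\to0$. In part (b), $1-\tau\le2/\rho\le1/\ln\kappa$, so $K\ge\kappa/\sqrt e$. The upper bound is the classical rate of the extragradient method. ∎

## 4 Discussion and Related Works

### 4.1 Nonlinear coupling

The closest work is by Podlipnova et al. (2026). They obtain optimal separate counts for two separable terms and a general coupling, in terms of block Lipschitz constants. For a single oracle, their Theorem 2.4 gives the tight cost

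$$\sqrt{\kappa_x+\kappa_y+\kappa_{xy}\sqrt{\kappa_x\kappa_y}+\kappa_{xy}^2}$$

of halving the distance. Here $\kappa_x,\kappa_y$ are the diagonal condition numbers and $\kappa_{xy}=L_{xy}/\sqrt{\mu_x\mu_y}$. Their hard instance has a nonlinear link that joins distant coordinates at the solution while hiding them from early queries. Ours shares this principle, but obtains it from local power-law links and an envelope.

Block constants guarantee (4) for the objective only through $\kappa_{xy}\lesssim\rho$. For fixed $\rho$ their bound is then of order $\sqrt\kappa$, as is that of Zhang et al. (2022). Theorem 1 is polynomially larger when $\kappa_p=\kappa_q$. Under block constants, the gap between nonlinear and bilinear coupling is at most $\kappa^{3/4}$ against $\kappa^{1/2}$. Under (4) with $\rho=2\ln\kappa$, it is $\kappa$ against $\kappa^{1/2}$ up to logarithms, which is the largest possible.

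### 4.2 Bilinear coupling and spectral bounds

Kovalev & Borodich (2024) give optimal separate counts for bilinear problems. Theorem 2(b) is close in spirit to relative smoothness arguments (Lu et al., 2018), and we include it for contrast. It covers all quadratic $S$, so no quadratic instance can prove Theorem 1. In particular, the theorem cannot follow from spectral lower bounds for linear operators, such as those of Azizian et al. (2020).

### 4.3 Limitations

For fixed $\tau\in(0,1)$ our exponents do not match. As $\rho\to0$ they are $\frac12+\frac{\rho^2}8$ and $\frac12+\rho$, to leading order. Theorem 1 loses a factor $\ln\kappa$ and needs a large dimension. Theorem 2 does not cover a general $R$.

## References

- Anonymous. Near-optimal algorithm with complexity separation for strongly convex-strongly concave composite saddle point problems. Manuscript under review.
- H. Attouch and R. J.-B. Wets. A convergence theory for saddle functions. *Trans. AMS*, 1983.
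- W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel. Accelerating smooth games by manipulating spectral shapes. *AISTATS*, 2020.
- E. Borodich, G. Kormakov, D. Kovalev, A. Beznosikov, and A. Gasnikov. Optimal algorithm with complexity separation for strongly convex-strongly concave composite saddle point problems. arXiv:2307.12946, 2023.
- Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Programming*, 2020.
- C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.
- D. Kovalev and E. Borodich. On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms. arXiv:2411.14601, 2024.
- D. Kovalev and A. Gasnikov. The first optimal algorithm for smooth and strongly-convex-strongly-concave minimax optimization. *NeurIPS*, 2022.
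- H. Lu, R. Freund, and Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.*, 2018.
- Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.
- I. Podlipnova, I. Dorofeev, Y. Dorn, N. T. Nguyen, I. Fomin, and A. Gasnikov. Optimal oracle complexity of saddle-point problems with nonlinear coupling. arXiv:2612.50851, 2026.
- J. B. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. *Econometrica*, 1965.
- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
- J. Zhang, M. Hong, and S. Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. *Math. Programming*, 2022.

## A Missing Proofs

### A.1 Proof of Lemma 1

(a) Taking $y=y'$ in (5) gives convexity in $x$, and taking $x=x'$ gives concavity in $y$. The pair $(X_S,Y_S)$ is linear in $S$. An affine substitution evaluates it at the image points, and $S\mapsto-S(y,x)$ swaps its entries. This proves the closure properties.

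For $\tau=1$, (5) is monotonicity of the saddle operator, which every convex-concave function has. For $\tau=0$, put $x'=x\pm tu$ in $X_S\ge0$, divide by $t$, and let $t\downarrow0$. This shows that $\nabla_xS$ does not depend on $y$. Conversely, separable convex-concave functions have $X_S,Y_S\ge0$.

(b) Write $a=\langle u,\nabla^2_{xx}S\,u\rangle$, $b=\langle u,\nabla^2_{xy}S\,v\rangle$ and $c=-\langle v,\nabla^2_{yy}S\,v\rangle$. By differentiation and integration along segments, (5) is equivalent to

$$a+(1-\tau)b+\tau c\ge0,\qquad\tau a-(1-\tau)b+c\ge0$$

at all points and for all $u,v$. Scaling $u$ by an arbitrary real number shows that each inequality is equivalent to $(1-\tau)^2b^2\le4\tau ac$. ∎

### A.2 Proof of Theorem 1

We use the saddle envelope of Attouch & Wets (1983). Smoothing a hard instance by an envelope follows Guzmán & Nemirovski (2015). The treatment of randomized algorithms follows Woodworth & Srebro (2016) and Carmon et al. (2020).

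**Lemma 2.** *Let $\mathcal C\subset\mathbb R^d$ be nonempty, compact and convex. Let $H$ be $C^1$ near $\mathcal C\times\mathcal C$ and $\tau$-coupled on it. Define*

$$S(x,y)=\min_{\xi\in\mathcal C}\max_{\eta\in\mathcal C}\Big\{H(\xi,\eta)+\frac{\kappa_p}2\|\xi-x\|^2-\frac{\kappa_q}2\|\eta-y\|^2\Big\}.\tag{7}$$

*Then $S$ satisfies Assumptions 1 and 2. Moreover, $\nabla_xS=\kappa_p(x-\xi)$ and $-\nabla_yS=\kappa_q(y-\eta)$, where $(\xi,\eta)$ is the saddle point in (7).*

*Proof.* The saddle point exists by the minimax theorem and is unique by strong convexity-concavity. Put $f=\kappa_p(x-\xi)$ and $g=\kappa_q(y-\eta)$. With $N_{\mathcal C}$ the normal cone, the saddle point is characterized by

$$f-\nabla_\xi H\in N_{\mathcal C}(\xi),\qquad g+\nabla_\eta H\in N_{\mathcal C}(\eta).\tag{8}$$

Normal cones are monotone. For two points $z,z'$ we therefore have

$$\langle f-f',x-x'\rangle\ge X_H+\frac{\|f-f'\|^2}{\kappa_p},\qquad\langle g-g',y-y'\rangle\ge Y_H+\frac{\|g-g'\|^2}{\kappa_q},\tag{9}$$

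where $X_H,Y_H$ are evaluated at the two saddle points. Add these inequalities and use $X_H+Y_H\ge0$. Cauchy–Schwarz gives $\|(f-f',g-g')\|_{\mathbf L^{-1}}\le\|z-z'\|_{\mathbf L}$. In particular, $(\xi,\eta)$ is Lipschitz in $z$.

Let $\mathcal L(\xi,\eta;z)$ be the expression in braces in (7). Then

$$\mathcal L(\xi',\eta;z')-\mathcal L(\xi',\eta;z)\le S(z')-S(z)\le\mathcal L(\xi,\eta';z')-\mathcal L(\xi,\eta';z).$$

Both outer expressions equal $\langle f,x'-x\rangle-\langle g,y'-y\rangle+\mathcal O(\|z'-z\|^2)$. Hence $\nabla S=(f,-g)$, and Assumption 2 holds. Finally, (9) gives $X_S\ge X_H$ and $Y_S\ge Y_H$, so (5) holds for $S$. ∎

**Lemma 3.** *For $r=2\tau/(1+\tau)$, the function $\ell(u,v)=u_+^{2-r}v^r$ is $\tau$-coupled on $\mathbb R\times(0,\infty)$.*

*Proof.* It is $C^1$ because $r<1$, and it vanishes for $u\le0$. For $u>0$,

$$\ell_{uu}=\frac{(2-r)(1-r)\ell}{u^2},\qquad-\ell_{vv}=\frac{r(1-r)\ell}{v^2},\qquad\ell_{uv}=\frac{r(2-r)\ell}{uv}.$$

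So (4) holds with $\rho^2=r(2-r)/(1-r)^2=4\tau/(1-\tau)^2$, and Lemma 1(b) applies on $\{u>0\}$. Condition (5) asserts monotonicity of two continuous vector fields. It extends to segments crossing $u=0$ by splitting them there. ∎

**The instance.** Fix $N$ and define

$$\beta=\frac{K^{2-r}}5,\qquad\sigma=\frac3K,\qquad\theta=1-2\sigma\ge\frac34,\qquad a_j=\theta^j,\qquad m=\lfloor4\ln\kappa\rfloor,$$

$$n=2Nm+1,\qquad D^2=\sum_{j=1}^na_j^2,\qquad\delta=\frac{\sigma a_n}{20\sqrt\kappa},\qquad\lambda=\min\Big\{\frac\delta{2D},\frac1{2\sqrt m}\Big\}.$$

We will use three inequalities:

$$2\beta\sigma^{2-r}\ge1,\qquad5\beta\le\min\{\kappa_p^{1-r/2}\kappa_q^{r/2},\ \kappa_p^{r/2}\kappa_q^{1-r/2}\},\qquad\sqrt\kappa\,(2/3)^m\le\frac\sigma2.\tag{10}$$

The first holds because $3^{2-r}\ge3$. For the second, $\tau(2-r)=r$ gives $5\beta=\kappa_-^{1-r/2}\kappa^{r/2}$, and $r<1$. The third follows from $(3/2)^m\ge\frac23\kappa^{3/2}$ and $K\le\kappa$.

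Let $e_1,\dots,e_n\in\mathbb R^d$ be orthonormal. For any vector $\xi$ write $\xi_j=\langle e_j,\xi\rangle$. Set $\xi_0=\eta_0=1$, $\bar\xi_j=\xi_j+2\delta$ and $\bar\eta_j=\eta_j+2\delta$. For $1\le l\le n$ define

$$\mathcal C_l=\{\xi:\ \|\xi\|\le D,\ \ -\delta\le\xi_j\le a_j\ \text{ for }1\le j\le l\},$$

$$H_l(\xi,\eta)=\beta\sum_{j=0}^{l-1}\Big[\ell(\xi_j-\xi_{j+1}-\sigma a_j,\ \bar\eta_j)-\ell(\eta_j-\eta_{j+1}-\sigma a_j,\ \bar\xi_j)\Big].$$

On $\mathcal C_l\times\mathcal C_l$ the second arguments are at least $\delta$. Let $S_l$ be the envelope (7) of $H_l$ over $\mathcal C_l$. By Lemmas 1–3, $S_l$ satisfies Assumptions 1 and 2. It depends on the frame only through $e_1,\dots,e_l$. The hard instance is $S=S_n$.

**Lemma 4.** *Let $s=\sum_{j=1}^na_je_j$. The solution of (1) is $x^*=\frac{\kappa_p}{1+\kappa_p}s$, $y^*=\frac{\kappa_q}{1+\kappa_q}s$.*

*Proof.* We have $s\in\mathcal C_n$. At $(s,s)$ the first arguments of link $j$ equal $\sigma a_j$. Put

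$$T_j=\beta\ell_u(\sigma a_j,a_j+2\delta)=(2-r)\beta\sigma^{1-r}a_j^{1-r}(a_j+2\delta)^r .$$

The derivative of $a\mapsto a^{1-r}(a+2\delta)^r$ is $(1-r)t^r+rt^{r-1}$ with $t=1+2\delta/a$. This is at least $1$ by the weighted AM–GM inequality. Since $\ell_v\ge0$ and $T_n\ge0$, for $1\le j\le n$ we obtain

$$-\partial_{\xi_j}H_n(s,s)\ge T_{j-1}-T_j\ge\beta\sigma^{1-r}(a_{j-1}-a_j)=2\beta\sigma^{2-r}a_{j-1}\ge x_j^*.$$

Thus $-x^*-\nabla_\xi H_n(s,s)$ is a nonnegative combination of $e_1,\dots,e_n$, so it lies in $N_{\mathcal C_n}(s)$. As $\kappa_p(x^*-s)=-x^*$, this is the first condition in (8). The second follows in the same way from $H_n(\xi,\eta)=-H_n(\eta,\xi)$.

Hence $(s,s)$ is the saddle point in (7) at $z^*$. Lemma 2 gives $\nabla S(z^*)=(-x^*,y^*)$, and so $\nabla F(z^*)=0$. ∎

Let $\Pi_k$ be the projection onto $\{e_1,\dots,e_k\}^\perp$. Call $(x,y)$ *$k$-generic* if

$$|x_j|\le\lambda\|\Pi_kx\|\quad\text{and}\quad|y_j|\le\lambda\|\Pi_ky\|\qquad\text{for all }k<j\le n.$$

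**Lemma 5.** *Let $l=k+m\le n$. At every $k$-generic point, $S_n$ and $S_l$ have the same value and gradient.*

*Proof.* Let $(\xi,\eta)$ be the saddle point defining $S_l(x,y)$. We show that it also defines $S_n(x,y)$.

*Step 1: the later coordinates of the query are negligible.* The origin is interior to $\mathcal C_l$, so the KKT conditions for $\xi$ hold. Let $\nu\ge0$ be the multiplier of the ball constraint and $\tilde x=\kappa_px/(\kappa_p+\nu)$. Then

$$\nabla_\xi H_l+(\kappa_p+\nu)(\xi-\tilde x)+\sum_{j=1}^lc_je_j=0,\qquad c_j\ge0\ \text{ unless }\xi_j=-\delta.\tag{11}$$

Hence $\Pi_l\tilde x=\Pi_l\xi$. Genericity gives $\|\Pi_k\tilde x\|^2\le D^2+m\lambda^2\|\Pi_k\tilde x\|^2$, so $\|\Pi_k\tilde x\|\le2D$. It follows that

$$|\tilde x_j|\le\delta\quad(j>k),\qquad|\xi_j|\le\delta\quad(j>l).\tag{12}$$

The same holds for the second player. In particular, $\xi,\eta\in\mathcal C_n$.

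*Step 2: geometric decay.* Let $k<j\le l$. We claim that

$$\kappa_p(\bar\xi_j-3\delta)\le2\beta\,\bar\xi_{j-1}^{\,1-r}\bar\eta_{j-1}^{\,r}+\beta\,\bar\eta_j^{\,2-r}\bar\xi_j^{\,r-1}.\tag{13}$$

If $\xi_j\le\delta$, the left side is nonpositive. Otherwise, (11) and (12) bound it by $-\partial_{\xi_j}H_l$. That derivative has at most two positive terms:

$$\beta\ell_u(\xi_{j-1}-\xi_j-\sigma a_{j-1},\bar\eta_{j-1})\quad\text{and, if }j<l,\quad\beta\ell_v(\eta_j-\eta_{j+1}-\sigma a_j,\bar\xi_j).$$

Their first arguments are at most $\bar\xi_{j-1}$ and $\bar\eta_j$, respectively. This proves (13).

Put $w_j=\max\{\sqrt{\kappa_p}\,\bar\xi_j,\sqrt{\kappa_q}\,\bar\eta_j\}$. Suppose the first entry attains the maximum. Dividing (13) by $\sqrt{\kappa_p}$ and using (10), we get

$$w_j-3\delta\sqrt\kappa\le\frac{2\beta\,w_{j-1}}{\kappa_p^{1-r/2}\kappa_q^{r/2}}+\frac{\beta\,w_j}{\kappa_p^{r/2}\kappa_q^{1-r/2}}\le\frac25w_{j-1}+\frac15w_j .$$

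If the second entry attains it, exchange the players. In both cases $w_j\le\frac12w_{j-1}+4\delta\sqrt\kappa$. Since $w_k\le\sqrt\kappa(a_k+2\delta)$ and $\theta\ge3/4$,

$$w_l\le\sqrt\kappa\,(2^{-m}a_k+9\delta)\le\sqrt\kappa\,(2/3)^ma_l+\tfrac9{20}\sigma a_n<\sigma a_l.\tag{14}$$

*Step 3: the remaining links are inactive.* By (12) and (14), both first arguments of link $l$, if it exists, are at most $w_l-\sigma a_l<0$. For $j>l$ they are at most $2\delta-\sigma a_j<0$. So $H_n=H_l$ near $(\xi,\eta)$.

Since $\xi,\eta\in\mathcal C_n\subset\mathcal C_l$, conditions (8) for $(H_l,\mathcal C_l)$ imply those for $(H_n,\mathcal C_n)$. The saddle points and values coincide, and Lemma 2 gives equality of the gradients. ∎

**Proof of Theorem 1.** Let $d=n+\lceil20n(N+1)/\lambda^2\rceil$. Draw the frame uniformly at random, independently of the seed. We may assume that the algorithm makes exactly $N$ calls. Consider an auxiliary run in which call $i$ is answered by $S_{im}$, and regard the output as point $N+1$.

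Point $i$ of this run depends only on the seed and on $e_1,\dots,e_k$, where $k=(i-1)m$. Given these, each $e_j$ with $j>k$ is uniform on the unit sphere of their orthogonal complement. Thus $\mathbb E\,x_j^2=\|\Pi_kx\|^2/(d-k)$, and likewise for $y$.

By Markov's inequality and a union bound, every point $i$ is $(i-1)m$-generic with probability at least

$$1-\frac{2n(N+1)}{\lambda^2(d-n)}\ge\frac9{10}.$$

On this event, Lemma 5 and induction show that the auxiliary run equals the run on $S_n$. By averaging, some fixed frame gives this event probability at least $9/10$ over the seed.

Consider the output on this event. If $\|\hat x\|>2D$, then $\|\hat x-x^*\|\ge D\ge\|x^*\|$. Otherwise $|\hat x_j|\le\delta\le x_j^*/2$ for $j>Nm$, and

$$\|\hat x-x^*\|^2\ge\frac14\sum_{j=Nm+1}^n(x_j^*)^2=\frac{\theta^{2Nm}}4\sum_{j=1}^{Nm+1}(x_j^*)^2\ge\frac{\theta^{2Nm}}8\|x^*\|^2 .$$

The last step uses that $x_j^*$ decreases in $j$ and that $Nm+1\ge n/2$. The same bound holds for $\hat y$. Finally, $\ln(1/\theta)\le8/K$ and $m\le4\ln\kappa$ give (6). ∎

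### A.3 Proof of Theorem 2

Put $\bar\kappa=1+\kappa$ and $Q=e^4\bar\kappa$. The function $F$ is $\tau$-coupled, $\bar\kappa$-smooth and $1$-strongly convex-concave. Define

$$\gamma=Q^{-\rho-\rho^2/2}\ \text{ in case (a)},\qquad\gamma=\frac1{2+4\rho^2}\ \text{ in case (b)}.$$

**Lemma 6.** *Fix $x$. Let $y$ maximize $F(x,\cdot)$, let $x+h$ minimize $F(\cdot,y)$, and put $\Delta=F(x,y)-F(x+h,y)$. Then $\Delta\ge\Phi(x)-\min\Phi$, and some $t\in[\gamma/\sqrt Q,1]$ satisfies $\Phi(x+th)\le\Phi(x)-\gamma\Delta$.*

*Proof.* The first claim follows from $F(\cdot,y)\le\Phi$. For the second, assume $\Delta>0$. We may also assume $F\in C^\infty$. Indeed, mollification preserves all the hypotheses and converges uniformly together with the gradient, so the conclusion passes to the limit.

For $\Lambda\ge0$ and $t\in[0,1]$ define

$$\psi_\Lambda(t)=F(x,y)-\max_v\Big\{F(x+th,y+v)-\frac\Lambda2\|v\|^2\Big\},$$

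and let $v_\Lambda(t)$ be the maximizer. The function $\psi_\Lambda$ is concave, and

$$v_\Lambda(0)=0,\quad\psi_\Lambda(0)=0,\quad\partial_\Lambda\psi_\Lambda=\tfrac12\|v_\Lambda\|^2,\quad\psi_0(t)=\Phi(x)-\Phi(x+th).$$

Let $g=\nabla_xF(x,y)$. Then $\psi_\Lambda'(0)=-\langle g,h\rangle>0$. Since $\Delta\ge\|g\|^2/(2\bar\kappa)$ and $\Delta\ge\|h\|^2/2$,

$$\psi_0(t)\le t\|g\|\|h\|\le t\sqrt Q\,\Delta.\tag{15}$$

It therefore suffices to find $t\in(0,1]$ with $\psi_0(t)\ge\gamma\Delta$.

*Case (a).* Write $\mathbf A=\nabla^2_{xx}F$, $\mathbf B=\nabla^2_{xy}F$ and $\mathbf C=-\nabla^2_{yy}F$ at $(x+th,y+v_\Lambda(t))$. Differentiating the optimality condition in $t$ gives

$$v_\Lambda'=(\mathbf C+\Lambda\mathbf I)^{-1}\mathbf B^\top h,\qquad-\psi_\Lambda''=\langle h,\mathbf Ah\rangle+\langle\mathbf B^\top h,v'_\Lambda\rangle\ge\langle h,\mathbf Ah\rangle.$$

By (4), $\|\mathbf C^{-1/2}\mathbf B^\top h\|^2\le\rho^2\langle h,\mathbf Ah\rangle$. Hence

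$$\|v_\Lambda'\|^2\le\rho^2\omega(\Lambda)\,(-\psi_\Lambda''),\qquad\omega(\Lambda):=\max_{1\le c\le\bar\kappa}\frac c{(c+\Lambda)^2}.\tag{16}$$

Splitting at $\Lambda=1$ and $\Lambda=\bar\kappa$ gives $\int_0^\infty\omega=1+\frac14\ln\bar\kappa=\frac14\ln Q$.

Put $\alpha=\rho/(1+\rho)$ and $W(\Lambda)=\max_{0<t\le1}t^{-\alpha}\psi_\Lambda(t)$. The maximum is positive and attained. At a maximizer $t$ we have $\psi_\Lambda'(t)\ge\alpha Wt^{\alpha-1}$, while $\psi_\Lambda(u)\le Wu^\alpha$ for $u\le t$. With $b=1-\alpha/2$, two integrations by parts give

$$\int_0^t(-\psi_\Lambda'')u^b\,du=-\psi_\Lambda'(t)t^b+b\,\psi_\Lambda(t)t^{b-1}+b(1-b)\int_0^t\psi_\Lambda u^{b-2}du\le2(1-\alpha)Wt^{\alpha/2}.$$

Also $\int_0^tu^{-b}du=2t^{\alpha/2}/\alpha$. By (16) and Cauchy–Schwarz,

$$\|v_\Lambda(t)\|^2\le\rho^2\omega\cdot\frac{4(1-\alpha)}\alpha Wt^\alpha=4\rho\,\omega\,Wt^\alpha.$$

The function $W$ is locally Lipschitz, because $\|v_\Lambda(t)\|=\mathcal O(t)$. Wherever it is differentiable, its derivative equals $\frac12t^{-\alpha}\|v_\Lambda(t)\|^2$ at a maximizer $t$. So $W'\le2\rho\omega W$ almost everywhere. Since $\psi_\Lambda(1)\to\Delta$ as $\Lambda\to\infty$, integration gives $W(0)\ge Q^{-\rho/2}\Delta$.

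Let $t$ be a maximizer for $\Lambda=0$, and put $\pi=\psi_0(t)/\Delta$. By (15),

$$\pi\ge Q^{-\rho/2}t^\alpha\ge Q^{-\rho/2}\big(\pi/\sqrt Q\big)^\alpha.$$

Since $1/(1-\alpha)=1+\rho$, this yields $\pi\ge Q^{-\rho-\rho^2/2}=\gamma$.

*Case (b).* Now $\mathbf B$ is constant, $\mathbf A$ depends only on $x$, and $\mathbf C$ depends only on $y$. Fix $v$ and put $E=F(x,y)-F(x,y+v)$. Taylor's theorem gives $\Delta=\frac12\langle h,\mathbf A(x')h\rangle$ and $E=\frac12\langle v,\mathbf C(y')v\rangle$ for some $x',y'$. Condition (4) at $(x',y')$ then gives $\langle h,\mathbf Bv\rangle\le2\rho\sqrt{\Delta E}$. Therefore

$$F(x+th,y+v)\le\Phi(x)-t\Delta+2t\rho\sqrt{\Delta E}-E\le\Phi(x)-(t-t^2\rho^2)\Delta.$$

Take $t=1/(1+2\rho^2)$ and maximize over $v$. ∎

**Proof of Theorem 2.** If $\nabla F(0)=0$, return the origin. Otherwise choose

$$I=\Big\lceil\log_2\frac{\sqrt Q}\gamma\Big\rceil,\qquad T=\Big\lceil\frac4\gamma\ln\frac{6\bar\kappa^2}{\sqrt\varepsilon}\Big\rceil,\qquad\zeta=\frac{\gamma\sqrt\varepsilon\,\|\nabla F(0)\|}{80\bar\kappa^4}.$$

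Note that $\|z^*\|\le\|\nabla F(0)\|\le\bar\kappa\|z^*\|$. Both best-response maps are $\bar\kappa$-Lipschitz. The function $\Phi$ is $1$-strongly convex and $2\bar\kappa^2$-smooth, so $\mathcal E=\sqrt{\Phi-\min\Phi}$ is $\bar\kappa$-Lipschitz.

By convexity, rounding the step of Lemma 6 down to the grid keeps at least half of the decrease. Each computed trial point is within $2\bar\kappa\zeta$ of its exact counterpart. Each estimate of $\Phi$ is too small by at most $\zeta^2/2$. Thus

$$\mathcal E(x^{k+1})\le(1-\gamma/4)\,\mathcal E(x^k)+3\bar\kappa^2\zeta,\qquad\mathcal E(x^0)\le\bar\kappa\|z^*\|.$$

It follows that

$$\|(x^T,y^T)-z^*\|\le3\bar\kappa\,\mathcal E(x^T)+\zeta\le3\bar\kappa^2e^{-\gamma T/4}\|z^*\|+\frac{37\bar\kappa^3\zeta}\gamma\le\sqrt\varepsilon\,\|z^*\|.$$

The same recursion bounds all trial points and inner solutions by a fixed polynomial in $\bar\kappa$ times $\|z^*\|$. Each inner problem therefore takes $\mathcal O\big(\sqrt\kappa\log(\bar\kappa/(\gamma\varepsilon))\big)$ calls (Nesterov, 2018). There are $T(I+3)+1$ inner problems, so the total is

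$$\mathcal O\Big(\frac{\sqrt\kappa}\gamma\log^3\frac{\bar\kappa}{\gamma\varepsilon}\Big).$$

Substituting the two values of $\gamma$ proves (a) and (b). ∎
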